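# Uncertainty propagation without compactness: A convergent polynomial optimization approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the expected future value of a polynomial observable of a polynomial ODE when finitely many moments of the initial state are known. Covella and Fantuzzi proved that sum-of-squares bounds are asymptotically sharp for dynamics in compact sets, and left the noncompact case open. We show that their bounds fail to be sharp for the Lorenz system on $\mathbb R^3$. We then construct a convergent hierarchy of semidefinite programs from two algebraic auxiliary functions. It needs neither compactness nor a Lyapunov function, only an a priori estimate showing that the propagated observable grows more slowly than the highest known moment. When the two grow at the same rate, we bound the limiting error and prove that no algorithm can improve the constant in this bound. For nondegenerate problems the convergence is exponentially fast.

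## I. Introduction

How much can be predicted about a nonlinear system from the mean and covariance of its initial state alone? Such data do not confine the state to a bounded region, so a rigorous prediction must allow for rare initial conditions that are arbitrarily large.

Covella and Fantuzzi [4] bound future expectations using polynomial auxiliary functions, in a framework dual to that of [20]. Their main theorem states that the bounds converge to the sharp value if the initial states and the trajectories lie in compact sets satisfying the Archimedean condition. They leave convergence open otherwise, although both of their examples are posed on $\mathbb R^n$. A recent extension to safety probabilities [9] also assumes compactness.

Unbounded sets have been handled in related problems. Denominators and homogenization give convergent hierarchies for static polynomial and moment problems [7], [10]. Compactification has been applied to barrier certificates [22], to unbounded optimal control [18], to peak estimation for scalar systems [17], and to extreme events on trajectories leaving a compact set [19]. To our knowledge, none of these results covers the propagation of an unbounded initial distribution known only through its moments.

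This work removes compactness from the theorem of [4] and determines what must replace it. We introduce a hierarchy that converges to the sharp value whenever the propagated observable is known to grow more slowly than the highest available moment, subject to a standard constraint qualification (Theorem 2). This covers all compact problems and both examples of [4]. At the critical growth rate, no algorithm can produce convergent upper bounds for all problems (Theorem 3). Under a nondegeneracy condition the error decays exponentially (Theorem 4), whereas the general rates known in the compact setting are algebraic [16], [21]. A change of hierarchy is unavoidable, because polynomial auxiliary functions leave a gap for the Lorenz system (Theorem 5). This answers the question of [4] in the negative.

Several of our tools come from elsewhere. The Poincaré compactification, and certificates involving $\sqrt{1+|x|^2}$, appear in [19], [22]. Theorem 1 is essentially classical moment duality [8]. Approximating smooth or analytic sums of squares by polynomial ones is the method of [1], [23] for static problems, and [1] obtains fast rates from nondegenerate minimizers. Our cutoff functions are those of Ehrenpreis [6, Sec. 1.4], and Theorem 3 adapts Richardson's encoding of Diophantine equations [14]. The main new device is a second auxiliary function, which lets a crude estimate stand in for the dynamics of distant initial states.

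## II. Problem statement

Consider the ODE
$$\dot x=f(t,x),\qquad x(0)=x_0\in\mathcal X_0,\tag{1}$$
where $f$ is polynomial and $\mathcal X_0\subseteq\mathbb R^n$ is a closed semialgebraic set. Fix $T>0$. We assume that the solutions $x(t;x_0)$ exist on $[0,T]$ and stay in a set $\mathcal X$ defined by finitely many non-strict polynomial inequalities. The choice $\mathcal X=\mathbb R^n$ is always allowed. Set $\Omega=[0,T]\times\mathcal X$ and $\mathcal L=\partial_t+f\cdot\nabla_x$.

Let $g:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be polynomial and let $c\in\mathbb R^m$. A probability measure $\mu$ on $\mathcal X_0$ is *admissible* if $h$ is integrable and $\mathbb E_\mu h\le c$. Equalities are written as pairs of inequalities, and we assume that an admissible measure exists. The quantity to be bounded is
$$p^\star=p^\star(c):=\sup_{\mu\text{ admissible}}\mathbb E_\mu G,\qquad G(x_0):=g(x(T;x_0)).$$

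In [4], one minimizes $\alpha+\beta\cdot c$ over $\alpha\in\mathbb R$, $\beta\in\mathbb R^m_+$ and $v\in C^1(\Omega)$ subject to
$$\mathcal Lv\le0\ \text{ on }\Omega,\qquad v(T,\cdot)\ge g\ \text{ on }\mathcal X,\qquad v(0,\cdot)\le\alpha+\beta\cdot h\ \text{ on }\mathcal X_0.\tag{2}$$
The infimum is denoted by $d^\star$. It becomes $d^\star_\omega$ when $v$ is a polynomial of degree at most $\omega$ and (2) is strengthened to sum-of-squares constraints. The theorem of [4] is that $p^\star=d^\star=\lim_\omega d_\omega^\star$ for Archimedean $\mathcal X_0$ and $\mathcal X$.

Write $r(x)=\sqrt{1+|x|^2}$. Instead of compactness, we assume the following for some integer $\ell\ge1$.

**(A1)** The entries of $h$ have degree at most $\ell$, and there are $\alpha_0\in\mathbb R$ and $\beta_0\in\mathbb R^m_+$ such that $q_0:=\alpha_0+\beta_0\cdot h\ge r^\ell$ on $\mathcal X_0$. We set $c_0:=\alpha_0+\beta_0\cdot c$.

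**(A2)** A function $M=K_0+K_1r+\dots+K_\ell r^\ell$ with all $K_i\ge0$ is known such that $G\le M$ on $\mathcal X_0$, and
$$\tau:=\limsup_{x\in\mathcal X_0,\ |x|\to\infty}\frac{M(x)-G(x)}{r(x)^\ell}<\infty .$$
We set $\tau=0$ if $\mathcal X_0$ is compact.

Assumption (A1) says that the data imply $\mathbb E_\mu r^\ell\le c_0$. It holds with $\ell=2$ and $q_0=r^2$ if the mean and covariance are given. If $|G|\le Kr^{\ell-1}$, then (A2) holds with $M=Kr^{\ell-1}$ and $\tau=0$, however large $K$ is. If $\mathcal X_0$ is compact, both assumptions hold with constant $q_0$ and $M$. No growth condition is imposed at intermediate times.

## III. Upper bounds from two auxiliary functions

Call $q=\alpha+\beta\cdot h$, with $\beta\in\mathbb R_+^m$, a *majorant* if $q\ge G$ on $\mathcal X_0$. Its *cost* is $\alpha+\beta\cdot c$, which is an upper bound on $p^\star$. The next result produces majorants without solving (1).

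**Proposition 1.** *Let $q=\alpha+\beta\cdot h$ with $\beta\in\mathbb R^m_+$. If $v,w\in C^1(\Omega)$ satisfy*
$$\begin{aligned}
&\mathcal Lv\le0,\quad \mathcal Lw\le0&&\text{on }\Omega,\\
&w(T,\cdot)\ge0,\quad v(T,\cdot)\ge(1-w(T,\cdot))\,g&&\text{on }\mathcal X,\\
&v(0,\cdot)+Mw(0,\cdot)\le q&&\text{on }\mathcal X_0,
\end{aligned}\tag{3}$$
*then $q$ is a majorant.*

*Proof.* Let $x_0\in\mathcal X_0$ and $x_T=x(T;x_0)$. Both $v$ and $w$ are nonincreasing along the trajectory, and $M\ge0$. Hence
$$g(x_T)\le v(T,x_T)+w(T,x_T)g(x_T)\le v(T,x_T)+w(T,x_T)M(x_0)\le v(0,x_0)+w(0,x_0)M(x_0).$$
The right-hand side is at most $q(x_0)$. ∎

Setting $w=0$ recovers (2). In general, $w$ is the weight given to the estimate $G\le M$ on each trajectory. To see why it helps, take $\dot x_1=0$, $\dot x_2=(2t-T)x_1x_2$ and $g=x_2$ on $\mathcal X_0=\mathcal X=\mathbb R^2$. Then $G=x_2$, so $M=r$ is valid. Yet (2) forces $v(T/2,x)\ge x_2e^{T^2x_1/4}$, which excludes every $v$ of polynomial growth.

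The best bound that majorants can deliver turns out to be
$$p^\star_+:=\lim_{\varepsilon\downarrow0}p^\star(c+\varepsilon\mathbf 1),\qquad \mathbf 1=(1,\dots,1).$$
It equals $p^\star$ under the following constraint qualification, which holds for any prescribed mean and positive definite covariance on $\mathbb R^n$.

**(CQ)** Some $y\le c$ lies in the relative interior of $\operatorname{conv}h(\mathcal X_0)$.

**Theorem 1.** *The infimum of the costs of all majorants is $p_+^\star$. One has $p^\star_+=p^\star$ if $\mathcal X_0$ is compact or (CQ) holds, and in the latter case the infimum is attained. If the solution through every point of $\Omega$ exists up to time $T$, then $d^\star=p^\star_+$.*

All theorems are proved in Section VI.

## IV. Implementation via semidefinite programming

### A. Preliminaries

Set $\rho=1/r$, and let $\mathcal A_\omega$ be the space of functions of $(t,x)$ given by polynomials of degree at most $\omega$ in $(t,x,\rho)$. Since $\mathcal L\rho=-\rho^3x\cdot f$, the operator $\mathcal L$ preserves the union of these spaces. Multiplying one of their elements by a large even power of $r$ gives $P_0(t,x)+P_1(t,x)r$, which vanishes identically only if the polynomials $P_0$ and $P_1$ do. Identities between such functions are therefore explicit linear equations in their coefficients.

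The map $z(x)=(\rho,\rho x)$ sends $\mathbb R^n$ onto the open upper half of the unit sphere $\mathbb S\subset\mathbb R^{n+1}$. We write $z=(z_0,z')$, so that $x=z'/z_0$. Let $\mathcal K$ be the closure of $z(\mathcal X_0)$. Every closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities [2, Th. 2.7.2], so we can fix a description
$$\mathcal K=\bigcup_{j=1}^J\mathcal K_j,\qquad \mathcal K_j=\{z\in\mathbb S:\ \phi_{j1}(z)\ge0,\dots,\phi_{jp}(z)\ge0\}.$$
Any description may be used. For $\mathcal X_0=\mathbb R^n$, one takes $J=1$ and the single inequality $z_0\ge0$.

If a set $\mathcal S$ is described by inequalities $\phi_i\ge0$, let $\mathcal R_\omega(\mathcal S)$ be the cone of functions $\sigma_0+\sum_i\sigma_i\phi_i$, where each $\sigma_i$ is a sum of squares of elements of $\mathcal A_\omega$. For $\Omega$ we use $t(T-t)\ge0$ and the inequalities defining $\mathcal X$. For $\mathcal X$ and $\mathcal K_j$ the $\sigma_i$ are independent of $t$, and $\phi_{ji}$ is evaluated at $z(x)$.

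### B. Upper bounds with sum-of-squares constraints

Let $D_\omega^\star$ be the infimum of $\alpha+\beta\cdot c$ over $\alpha\in\mathbb R$, $\beta\in\mathbb R_+^m$ and $v,w\in\mathcal A_\omega$ such that
$$-\mathcal Lv,\ \ -\mathcal Lw\ \in\mathcal R_\omega(\Omega),\tag{4a}$$
$$w(T,\cdot),\ \ v(T,\cdot)-(1-w(T,\cdot))g\ \in\mathcal R_\omega(\mathcal X),\tag{4b}$$
$$\rho^\ell\,[\alpha+\beta\cdot h-v(0,\cdot)-Mw(0,\cdot)]\in\mathcal R_\omega(\mathcal K_j),\quad j=1,\dots,J.\tag{4c}$$
For a fixed problem, this is a semidefinite program of size polynomial in $\omega$. Its constraints imply (3), so Proposition 1 and Theorem 1 give
$$p^\star\le p^\star_+\le D^\star_{\omega+1}\le D^\star_\omega.\tag{5}$$

### C. Convergence without compactness

Our main result controls the limit of these bounds.

**Theorem 2.** *Under (A1) and (A2),*
$$p^\star_+\le\lim_{\omega\to\infty}D^\star_\omega\le p^\star_++\tau c_0.\tag{6}$$
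*In particular, $\lim_\omega D_\omega^\star=p^\star$ if $\mathcal X_0$ is compact, or if (CQ) holds and $|G|\le M=Kr^{\ell-1}$ on $\mathcal X_0$.*

The theorem also covers every growth rate $|G|=o(r^\ell)$, provided constants $L_k\geq 0$ with $G\le L_k+r^\ell/k$ are known. The $k$-th of these estimates has $\tau=1/k$. The smallest of the level-$\omega$ bounds obtained from the first $\omega$ estimates therefore tends to $p_+^\star$.

When $G$ grows like $r^\ell$, the term $\tau c_0$ is unavoidable. Let $\mathfrak C$ be the class of problems, of any dimension, in which:

- $\mathcal X_0=\mathcal X=\mathbb R^n$ and $T=2\pi$;
- $f$ and $g$ have integer coefficients, all solutions are global, and $0\le G\le r^2$;
- the mean is zero and the covariance is a given diagonal matrix with positive integer diagonal.

We take $\ell=2$ and $M=q_0=r^2$. Then $\tau\le1$ and $p^\star=p_+^\star=d^\star$.

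**Theorem 3.** *Let $0\le\theta<1$. No algorithm can, for every problem in $\mathfrak C$, list rational numbers whose infimum lies in $[p^\star,\ p^\star+\theta\tau c_0]$.*

For $\theta=1$, Theorem 2 provides such an algorithm. Indeed, for rational $s$ the statement $D^\star_\omega<s$ is decidable by quantifier elimination, because $\pi$ is computable and transcendental. The constant in (6) is thus optimal among all methods of computing upper bounds.

### D. Exponential convergence

A *contact point* of a majorant $q$ is a point of $\mathcal X_0$ where $q=G$. We call it *regular* in any of the following cases.

1. It is interior to $\mathcal X_0$ and the Hessian of $q-G$ is positive definite there.
2. It is interior to $\mathcal X_0$ and $n\le2$.
3. One has $J=1$ and, as a minimizer of $q-G$ subject to $\phi_{1i}(z(x))\ge0$, the point has linearly independent active constraint gradients, has positive multipliers for the active constraints, and satisfies the second-order sufficient condition.

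**Theorem 4.** *Suppose that some majorant $q$ of cost $p^\star$ has only regular contact points and, if $\mathcal X_0$ is unbounded, satisfies*
$$\liminf_{x\in\mathcal X_0,\ |x|\to\infty}\frac{q(x)-M(x)}{r(x)^\ell}>0.\tag{7}$$
*Then there are $C,\gamma>0$ such that $0\le D^\star_\omega-p^\star\le Ce^{-\gamma\omega}$ for all large $\omega$.*

## V. Examples

We revisit the two systems studied numerically in [4], again with $\mathcal X_0=\mathcal X=\mathbb R^n$.

### A. The van der Pol oscillator

Let $\dot x_1=x_2$ and $\dot x_2=(1-9x_1^2)x_2-x_1$. Since $\frac{d}{dt}|x|^2\le2|x|^2$, we have $|G|\le M=e^Tr$ for $g=\pm x_i$. By Theorem 2, $D_\omega^\star\to p^\star$ for every $T$, every mean and every positive definite covariance.

Now let $g=\pm x_1$, and suppose the data are the mean $\bar x$ and a bound $\mathbb E|x|^2\le s$ with $s>|\bar x|^2$. We claim that convergence is always exponential. Theorem 1 gives an optimal majorant, which is an affine function plus $b|x|^2$ with $b\ge0$. Its contact points are regular because $n=2$. If $G$ has no affine upper bound, then $b>0$, so (7) holds and Theorem 4 applies.

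To rule out an affine upper bound, start at $(0,3R^3)$ with $R$ large. The variables $\xi=x_1/R$ and $\eta=(x_2+3x_1^3-x_1)/(3R^3)$ satisfy
$$\dot\xi=3R^2(\eta-\xi^3)+\xi,\qquad\dot\eta=-\xi/(3R^2),\qquad(\xi,\eta)(0)=(0,1).$$
While $\eta\in[\frac12,2]$, the variable $\xi$ cannot leave $[0,2]$, so $|\eta-1|\le2T/(3R^2)$. Both inclusions therefore persist up to time $T$. Moreover, $\dot\xi\ge R^2$ whenever $\xi\le\frac12$, so $R/2\le x_1(T)\le2R$. The ODE is odd in $x$, so the restriction of $G$ to the $x_2$-axis is odd, unbounded and sublinear. Such a function has no affine upper bound.

### B. The Lorenz system

Let
$$f(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big).$$
Since $|x\cdot f(x)|\le29|x|^2$, solutions exist for all real times and
$$|x(t)|\le e^{29|t-t'|}|x(t')|.\tag{8}$$
We can thus take $M=e^{29T}r$ for $g=\pm x_i$.

**Theorem 5.** *For the Lorenz system with $g=\pm x_2$, any $T>0$, any prescribed mean and any prescribed positive definite covariance,*
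$$p^\star=d^\star=\lim_{\omega\to\infty}D^\star_\omega<\lim_{\omega\to\infty}d^\star_\omega .$$
*The strict inequality persists if polynomial $v$ are only required to satisfy (2) pointwise.*

The data used in [4] are a special case. The statement concerns exact optimal values and does not assess the floating-point results reported there.

## VI. Proofs

### A. Proof of Theorem 1

Every majorant satisfies $p^\star(c+\varepsilon\mathbf 1)\le\alpha+\beta\cdot c+\varepsilon\beta\cdot\mathbf 1$, so its cost is at least $p_+^\star\ge p^\star$.

Assume (CQ) and let $\Gamma=\operatorname{conv}\{(h(x),G(x)):x\in\mathcal X_0\}$. Let $s^\star$ be the supremum of $s$ over $(y,s)\in\Gamma$ with $y\le c$. Such points come from admissible atomic measures, so $s^\star\le p^\star<\infty$. Linear maps send relative interiors of convex sets onto relative interiors, so (CQ) gives a feasible point in the relative interior of $\Gamma$. A convex program with affine constraints, finite value and such a point has a Lagrange multiplier [15, Th. 28.2]. That is, some $\beta\ge0$ satisfies $s-\beta\cdot(y-c)\le s^\star$ on $\Gamma$. Then $s^\star+\beta\cdot(h-c)$ is a majorant of cost $s^\star$, and so $s^\star=p^\star=p^\star_+$.

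In general, $\mathbb E_\mu h$ lies in the closure of $\operatorname{conv}h(\mathcal X_0)$ for admissible $\mu$, so (CQ) holds for $c+\varepsilon\mathbf 1$. The previous paragraph gives a majorant with
$$\alpha+\beta\cdot c\le\alpha+\beta\cdot(c+\varepsilon\mathbf 1)=p^\star(c+\varepsilon\mathbf 1).$$
Letting $\varepsilon\downarrow0$ proves the first claim. If $\mathcal X_0$ is compact, near-optimal measures for $c+\varepsilon\mathbf 1$ have an admissible weak limit point as $\varepsilon\downarrow0$, whence $p_+^\star=p^\star$.

Finally, (2) implies that $\alpha+\beta\cdot h$ is a majorant. Conversely, under the last hypothesis let $v(t,x)$ be the value of $g$ at time $T$ on the solution through $(t,x)$. This function is smooth, has $\mathcal Lv=0$, and satisfies (2) with every majorant. ∎

### B. Two approximation lemmas

A sequence $(F_N)_{N\ge1}$ of smooth functions on an open subset of $\mathbb R^d$ is called *tame* if for each compact subset $D$ there is $C$ such that
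$$\sup_D\sum_{|\kappa|\le N}\frac{|\partial^\kappa F_N|}{\kappa!}\le C^N\qquad\text{for all }N.$$
This is a local property. Below, constants implied by $O(\cdot)$ do not depend on $N$.

**Lemma 1.**

*(a) A fixed analytic function is tame. Tameness is preserved by sums, by products, and by $F_N\mapsto F_N\circ\Psi$ for a fixed analytic map $\Psi$.*

*(b) For each $\varepsilon>0$ there is a tame sequence $\eta_N$ on $\mathbb R^d$, supported in the closed $\varepsilon$-ball at the origin, with $\int\eta_N^2=1$.*

*(c) If $F_N$ is tame near a closed box and $B>0$, there are polynomials $P_N$ of degree $O(N)$ with $\|F_N-P_N\|_{C^1}=O(e^{-BN})$ on the box. They are truncated Chebyshev series, and the constants depend on $(F_N)$ only through its tameness constant on the box.*

*Proof.* (a) The claims other than the last follow from Cauchy's estimates and Leibniz's rule. For the last, let $x\in D$ and let $P$ be the degree-$N$ Taylor polynomial of $F_N$ at $\Psi(x)$, written in the increment. Up to order $N$, the Taylor coefficients of $F_N\circ\Psi$ at $x$ are those of $\xi\mapsto P(\Psi(x+\xi)-\Psi(x))$. On a complex polydisc of radius $\varepsilon\le1$ independent of $x$, each entry of the argument of $P$ has modulus at most one, so this function is bounded by $C^N$. Each of the at most $(N+1)^d$ coefficients is then bounded by $(C/\varepsilon)^N$.

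(b) Convolve the indicator function of the $\frac34\varepsilon$-ball with $N$ copies of a fixed smooth probability density, rescaled to be supported in the ball of radius $\varepsilon/(4N)$. The result equals one on the $\frac12\varepsilon$-ball. Placing each derivative on a different factor bounds its derivatives of order $k\le N$ by $(CN)^k$, so the sum in the definition is at most $e^{dCN}$. Normalizing in $L^2$ costs a bounded factor.

(c) Rescale the box to $[-1,1]^d$. By (a), the $N$-th derivatives of $F_N(\cos\vartheta_1,\dots,\cos\vartheta_d)$ are at most $(CN)^N$. After integration by parts, a Chebyshev coefficient of $F_N$ with largest index $k$ is at most $2^d(CN/k)^N$ in modulus. There are $O(k^{d-1})$ such coefficients, and their basis polynomials have $C^1$ norm $O(k^2)$. For large $N$, discarding the terms with $k>AN$ thus gives an error
$$O\Big(\sum_{k>AN}k^{d+1}(CN/k)^N\Big)=O\big(N^{d+2}(C/A)^N\big).$$
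It suffices to choose an integer $A>Ce^B$. ∎

The second lemma is a standard way of absorbing small errors.

**Lemma 2.** *Let $P(t,z)$ have degree at most $k$ and satisfy $|P|\le\varepsilon$ on $[0,T]\times\mathbb S$. If $\delta\ge2(k+1)^{(n+3)/2}\varepsilon>0$, then $\delta+P=\sigma_0+t(T-t)\sigma_1$ for $z\in\mathbb S$, where $\sigma_0,\sigma_1$ are sums of squares of polynomials of degree at most $2k$. If $P$ is independent of $t$, then so is $\sigma_0$, and $\sigma_1=0$.*

*Proof.* Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind in $s=2t/T-1$, with $\mathsf U_{-1}=0$. Write $P=\sum_{j=0}^k\mathsf T_jP_j(z)$, so that $|P_j|\le2\varepsilon$ on $\mathbb S$.

The polynomials of degree at most $k$ on $\mathbb S$ form a space of dimension $\Delta\le(k+1)^{n+1}$. By rotation invariance, any basis that is orthonormal for the uniform probability measure has squares summing to $\Delta$. Choosing one basis element proportional to $P_j$, if $P_j\ne0$, shows that $\lambda^2-P_j^2$ is a sum of squares on $\mathbb S$ for $\lambda=2\varepsilon\sqrt\Delta$. Now sum the identities
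$$2\lambda(\lambda+\mathsf T_jP_j)=(\lambda+\mathsf T_jP_j)^2+(\lambda^2-P_j^2)+(1-s^2)(\mathsf U_{j-1}P_j)^2$$
over $j$, and use $\delta\ge(k+1)\lambda$ and $1-s^2=4t(T-t)/T^2$. If $P$ is independent of $t$, only $j=0$ is needed. ∎

### C. Construction of the auxiliary functions

The set $U$ of initial states whose solutions exist on $[0,T]$ is open and contains $\mathcal X_0$, and $G$ is analytic on $U$. For $F\in\{q,q_0,G\}$ set $\hat F(z)=z_0^\ell F(z'/z_0)$, and let $\hat M=\sum_iK_iz_0^{\ell-i}$. At $z=z(x)$, each hatted function equals $\rho^\ell$ times the original. The functions $\hat q$, $\hat q_0$ and $\hat M$ are polynomials, while $\hat G$ is analytic on $\mathcal U=\{z\in\mathbb R^{n+1}:z_0>0,\ z'/z_0\in U\}$.

A function $F$, analytic near $\zeta\in\mathbb S$, has a *local certificate* at $\zeta$ if there is an open ball $O$ centred at $\zeta$ such that, for each $j$,
$$F=\sum_{i=0}^p\sigma_{ji}\phi_{ji}\quad\text{on }O\cap\mathbb S.$$
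Here $\phi_{j0}=1$, and the $\sigma_{ji}$ are finite sums of squares of functions analytic on $O$. A local certificate exists if $F(\zeta)>0$, since $F=(\sqrt F)^2$. One also exists if $\zeta\notin\mathcal K$. In that case, for each $j$ some $\phi=\phi_{ji}$ is negative near $\zeta$, and
$$F=\Big(\frac{F+1}2\Big)^2+\phi\,\Big(\frac{F-1}{2\sqrt{-\phi}}\Big)^2 .$$

**Proposition 2.** *Let $q=\alpha+\beta\cdot h$, with $\beta\ge0$, satisfy (7) if $\mathcal X_0$ is unbounded. Suppose that $\hat q-\hat G$ has a local certificate at every point of $z(\mathcal X_0)$. Then there are $C,\gamma>0$ such that $D_\omega^\star\le\alpha+\beta\cdot c+Ce^{-\gamma\omega}$ for all large $\omega$.*

*Proof.* We build a smooth solution of (3) that is constant for large $|x|$, and then approximate it. The dependence of functions on $N$ is mostly suppressed.

*Step 1: a partition of unity.* A point of $\mathbb S\setminus z(\mathcal X_0)$ either lies outside $\mathcal K$ or is a limit of points $z(x)$ with $x\in\mathcal X_0$ and $|x|\to\infty$. In the second case $\hat q-\hat M$ is positive there by (7). In both cases, $\hat q-\hat M$ has a local certificate.

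We can therefore cover $\mathbb S$ by finitely many open balls $O_k$, with $k$ in the disjoint union of two index sets $I_1$ and $I_2$, as follows:

- for $k\in I_1$, we have $\overline{O_k}\subset\mathcal U$, and $F_k:=\hat q-\hat G$ has a certificate on $O_k$;
- for $k\in I_2$, the function $F_k:=\hat q-\hat M$ has a certificate on $O_k$.

Choose $0<\varepsilon<\frac14$ so that every closed $3\varepsilon$-ball centred on $\mathbb S$ lies in some $O_k$. Split the closed $\varepsilon$-neighbourhood of $\mathbb S$ into disjoint Borel sets $E_k$ such that $O_k$ contains every closed $2\varepsilon$-ball centred in $E_k$. With $\eta_N$ from Lemma 1(b), set
$$\pi_k(z)=\int_{E_k}\eta_N(z-\zeta)^2\,d\zeta,\qquad\chi=\sum_{k\in I_1}\pi_k,\qquad\chi'=\sum_{k\in I_2}\pi_k,\qquad\Theta=\chi+\chi'.$$
These sequences are tame, and $\pi_k$ is supported in a compact subset of $O_k$ independent of $N$. Also, $\Theta=1$ on $\mathbb S$ and $\Theta=0$ for $|z|\le\frac12$. Since $\chi(2-\chi)+(1-\chi)^2=1$, on $\mathbb S$ we have
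$$H:=\hat q-\chi(2-\chi)\hat G-(1-\chi)^2\hat M=(1+\chi')\sum_{k\in I_1}\pi_kF_k+\chi'\sum_{k\in I_2}\pi_kF_k,$$
where terms containing $\hat G$ are extended by zero outside $\mathcal U$.

Fix $j$ and insert the certificates. This expresses $H$ as a sum of a fixed number of terms $\phi_{ji}\pi_ka^2$ and $\phi_{ji}\pi_{k'}\pi_ka^2$, with $a$ analytic on $O_k$. Now
$$\pi_k(z)a(z)^2=\int_{E_k}\big[a(z)\eta_N(z-\zeta)\big]^2d\zeta,$$
and the bracket, extended by zero, is tame uniformly in $\zeta$. Replace it by its approximation from Lemma 1(c) on $[-1,1]^{n+1}$, whose coefficients are continuous in $\zeta$. The integral becomes a polynomial with a positive semidefinite Gram matrix, hence a sum of squares. The same applies to $\pi_{k'}$, with $a=1$. Taking $B$ large, we obtain polynomials $H_j$ of degree $O(N)$ with
$$H_j\in\mathcal R_{O(N)}(\mathcal K_j),\qquad H-H_j=O(e^{-4N})\ \text{ on }\mathbb S.\tag{9}$$

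*Step 2: transport along the flow.* The function $\chi(z(x))$ is supported in a compact set $Z\subset U$ independent of $N$. Choose an open set $U'\supset Z$ with compact closure in $U$, and a bounded open interval $I\supset[0,T]$ such that solutions from $\overline{U'}$ exist on $\bar I$. The map $(t,x_0)\mapsto(t,x(t;x_0))$ is an analytic diffeomorphism from $I\times U'$ onto a bounded open set. Write its inverse as $(t,\xi(t,x))$, and define on that set
$$\tilde\chi(t,x)=\chi\big(z(\xi(t,x))\big),\qquad V(t,x)=\tilde\chi(2-\tilde\chi)\,G(\xi(t,x)).$$
The image of $I\times Z$ is closed in $I\times\mathbb R^n$, so extension by zero makes $\tilde\chi$ and $V$ tame on $I\times\mathbb R^n$. With $W=(1-\tilde\chi)^2$, we have
$$\mathcal LV=\mathcal LW=0,\qquad V(T,\cdot)=(1-W(T,\cdot))g,\qquad\rho^\ell[q-V(0,\cdot)-MW(0,\cdot)]=H\circ z.\tag{10}$$

*Step 3: passage to the sphere.* Let $s=\max\{1,\deg_xf,\deg g\}$. Then $\rho^sf$ is a polynomial in $(t,z)$, and $\rho^sg=g_s(z)$ for a polynomial $g_s$. We also have
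$$\mathcal Lz_0=-z_0\,(z'\cdot\rho f),\qquad\mathcal Lz'=\rho f-z'(z'\cdot\rho f).$$
Consequently, there is a first-order differential operator $\mathcal D$, with polynomial coefficients in $(t,z)$, such that $\mathcal L[z_0^sy(t,z)]=(\mathcal Dy)(t,z)$ at $z=z(x)$ for every smooth $y$. For $z_0>0$ set
$$y_1=\Theta(z)z_0^{-s}V(t,z'/z_0),\qquad y_2=\Theta(z)z_0^{-s}\tilde\chi(t,z'/z_0),$$
and let $y_1=y_2=0$ for $z_0\le0$. For some $R$ independent of $N$, both functions vanish outside the closed set $\{|z|\ge\frac12,\ |z'|\le Rz_0\}$, which lies in $\{z_0>0\}$. They are therefore tame on $I\times\mathbb R^{n+1}$.

On the whole of $[0,T]\times\mathbb S$, we have
$$\begin{aligned}
&\mathcal Dy_1=0,\qquad\mathcal D(2y_2-z_0^sy_2^2)=0,\\
&z_0^sy_1-(2y_2-z_0^sy_2^2)g_s=0&&\text{at }t=T,\\
&\hat q-z_0^{\ell+s}y_1-\hat M(1-z_0^sy_2)^2=H&&\text{at }t=0.
\end{aligned}\tag{11}$$
For $z_0>0$ these identities restate (10). Near points with $z_0\le0$, they hold because $y_1=y_2=\chi=0$.

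*Step 4: polynomial approximation.* Apply Lemma 1(c) to $y_1,y_2$ on $[0,T]\times[-1,1]^{n+1}$, obtaining $P_1,P_2$ of degree $O(N)$. The expressions in (11) are at most quadratic in the $y_i$ and their first derivatives, all of which are bounded by $C^N$. For $B$ large, $P_1$ and $P_2$ thus satisfy (11) with errors $O(e^{-4N})$. Put $\delta=e^{-3N}$ and
$$v=z_0^sP_1+\delta(1+T-t),\qquad w=(1-z_0^sP_2)^2+\delta(T-t),$$
evaluated at $z=z(x)$. Then $w(T,\cdot)$ is a square, and
$$\begin{aligned}
-\mathcal Lv&=\delta-\mathcal DP_1,\\
-\mathcal Lw&=\delta+\mathcal D(2P_2-z_0^sP_2^2),\\
v-(1-w)g&=\delta+z_0^sP_1-(2P_2-z_0^sP_2^2)g_s\qquad\text{at }t=T.
\end{aligned}$$
Each right-hand side is $\delta$ plus a polynomial of degree $O(N)$ that is $O(e^{-4N})$ on $[0,T]\times\mathbb S$. For large $N$, Lemma 2 gives (4a) and (4b) at a level $O(N)$.

By (9) and the last line of (11), the polynomial $\hat q-z_0^\ell v(0,\cdot)-\hat Mw(0,\cdot)$ differs from $H_j$ by $O(e^{-3N})$ on $\mathbb S$. Lemma 2 shows that adding $e^{-2N}$ places it in $\mathcal R_{O(N)}(\mathcal K_j)$.

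It remains to pay for this constant. By (A1) and continuity, $2\hat q_0-1$ is positive on $\mathcal K_j$. Putinar's theorem [13] says that any polynomial positive on $\mathcal K_j$ agrees on $\mathbb S$ with $\sum_i\sigma_i\phi_{ji}$ for some sums of squares $\sigma_i$. It applies because the equation of the sphere makes the description Archimedean. Thus $2\hat q_0-1\in\mathcal R_{\omega_0}(\mathcal K_j)$ for a fixed $\omega_0$.

Replacing $q$ by $q+2e^{-2N}q_0$ adds $e^{-2N}+e^{-2N}(2\hat q_0-1)$ to the left-hand side of (4c), which is then satisfied. Hence there is an integer $A$ such that
$$D^\star_{AN}\le\alpha+\beta\cdot c+2c_0e^{-2N}$$
for all large $N$. Taking $N=\lfloor\omega/A\rfloor$ completes the proof. ∎

### D. Proofs of Theorems 2 and 4

The lower bounds in both theorems are given by (5).

For Theorem 2, fix $\varepsilon>0$. Theorem 1 provides a majorant $q$ of cost at most $p_+^\star+\varepsilon$. Let $q'=q+(\tau+\varepsilon)q_0$. Then $q'>G$ on $\mathcal X_0$, so the required local certificates exist. Moreover,
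$$\frac{q'-M}{r^\ell}\ge\tau+\varepsilon-\frac{M-G}{r^\ell}\quad\text{on }\mathcal X_0,$$
so $q'$ satisfies (7). Proposition 2 gives $\lim_\omega D_\omega^\star\le p_+^\star+\varepsilon+(\tau+\varepsilon)c_0$, and letting $\varepsilon\downarrow0$ proves (6). The special cases follow from Theorem 1.

For Theorem 4, we only need local certificates at the contact points, since $q>G$ elsewhere on $\mathcal X_0$. The factor $\rho^\ell$ is the square of an analytic function, so we may work with $F=q-G$ in the variable $x$.

In case 1, the analytic Morse lemma writes $F$ locally as a sum of squares. In case 2, we use the fact that every nonnegative real analytic germ in at most two variables is a sum of two squares of analytic germs [3]. In case 3 we argue as in [11]. Choose analytic coordinates $(u,u')$ centred at the contact point, with $u$ listing the active constraints, and write
$$F(u,u')=F(0,u')+\sum_iu_iF_i(u,u')$$
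with analytic $F_i$. The numbers $F_i(0)$ are the positive multipliers, so each $F_i$ is locally a square. The function $F(0,\cdot)$ has a nondegenerate minimum of value zero, so it is locally a sum of squares by the Morse lemma. Proposition 2 now applies. ∎

### E. Proof of Theorem 3

The set of integer polynomials without an integer zero is not recursively enumerable [12]. We show that an algorithm as in the theorem would enumerate it. We may assume that $\theta$ is rational.

Given $P\in\mathbb Z[a_1,\dots,a_k]$, compute an integer polynomial $L\ge1$ such that $\sum_i|\partial_iP(a')|\le L(a)$ whenever $\|a'-a\|_\infty\le1$. A large multiple of $(1+|a|^2)^{\deg P}$ will do. Put $n=3k+1$ and choose an integer $S$ with $1+\theta(n+S)<S$. The state is $(y,u)$, where $y=(a,\zeta)\in\mathbb R^k\times\mathbb C^k$ and $u\in\mathbb R$. Let
$$F(y)=P(a)^2+L(a)^2\sum_j|\zeta_j-1|^2$$
and consider
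$$\dot a=0,\qquad\dot\zeta_j=\mathrm ia_j\zeta_j,\qquad\dot u=-Su\,\frac d{dt}\big[(t-1)F(y)\big],$$
with the last derivative expanded using the first two equations. In real coordinates this is a polynomial ODE with integer coefficients and global solutions. Take $g=u^2$, mean zero and covariance $\operatorname{diag}(1,\dots,1,S)$, so that $c_0=n+S$. Integration gives
$$G(y_0,u_0)=u_0^2\exp\big(-2S\,[F(y_0)+(2\pi-1)F(y_T)]\big),$$
where $y_T=y(2\pi)$. Hence $0\le G\le u_0^2$, the problem belongs to $\mathfrak C$, and $p^\star\le S$.

Suppose $P(a^*)=0$ with $a^*\in\mathbb Z^k$. For $y_0=y^*:=(a^*,1,\dots,1)$ we have $y_T=y^*$ and $F(y^*)=0$. Place mass $\varepsilon/2$ at each of the points $(y^*,\pm\sqrt{S/\varepsilon})$. For small $\varepsilon$, the remaining mass can be given a Gaussian distribution on $\{u=0\}$ so that the overall mean and covariance are as prescribed. This measure has $\mathbb EG=S$, so $p^\star=S$.

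Suppose instead that $P$ has no integer zero. If both $F(y_0)$ and $F(y_T)$ were less than $\frac14$, we would have $|P(a)|<\frac12$ and
$$4\operatorname{dist}(a_j,\mathbb Z)\le|e^{2\pi\mathrm ia_j}-1|\le|\zeta_j(0)-1|+|\zeta_j(2\pi)-1|<\frac1{L(a)}.$$
The integer point $a^*$ nearest to $a$ would satisfy $|P(a^*)|<\frac34$, which is impossible. Hence $G\le e^{-S/2}u_0^2$, and $p^\star\le Se^{-S/2}<1$.

In the second case $p^\star+\theta\tau c_0<S$. The algorithm would therefore list a number below $S$ exactly when $P$ has no integer zero, a contradiction. ∎

### F. Proof of Theorem 5

The equalities follow from Theorems 1 and 2. Suppose the strict inequality fails. Then there are polynomials $v_j$ and quadratic majorants $q_j$ satisfying (2) with $\mathbb Eq_j\to p^\star$. Here the expectation of a quadratic polynomial is determined by the data.

*Step 1: the $v_j$ are quadratic in $x$.* Since $q_j\ge G\ge-Cr^2$, the quadratic $q_j+Cr^2$ has a positive semidefinite Gram matrix. Its expectation is bounded and the moment matrix is positive definite, so the coefficients of $q_j$ are bounded. Following the trajectory through $(t,x)$ back to time $0$ and forward to time $T$, and using (8), we get
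$$-Cr(x)\le v_j(t,x)\le Cr(x)^2\qquad\text{on }\Omega.$$
Thus $v_j$ is at most quadratic in $x$, with a nonnegative quadratic part and with coefficients bounded uniformly in $j$ and $t$.

The cubic part of $\mathcal Lv_j\le0$ must vanish, a restriction familiar from [5]. It is obtained by applying $x_1(x_2\partial_3-x_3\partial_2)$ to the quadratic part of $v_j$, which is therefore invariant under rotations about the $x_1$-axis. Omitting the index $j$ from the coefficients,
$$v_j=a(t)x_1^2+b(t)(x_2^2+x_3^2)+\lambda(t)\cdot x+e(t),\qquad a,b\ge0.$$
We may replace $q_j$ by $v_j(0,\cdot)$ and pass to a subsequence along which $q_j\to q$. Then $q\ge G$ and $\mathbb Eq=p^\star$. Let $a_*$ and $b_*$ be the limits of $a(0)$ and $b(0)$.

Write $-\mathcal Lv_j=(1,x)^\top S(t)(1,x)$, where the symmetric matrix $S(t)\succeq0$ has indices $0,\dots,3$. Direct calculation gives
$$\begin{gathered}
S_{00}=-\dot e,\qquad S_{11}=20a-\dot a,\qquad S_{22}=2b-\dot b,\qquad S_{33}=\tfrac{16}3b-\dot b,\\
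2S_{13}=\lambda_2,\qquad2S_{02}=\lambda_2-10\lambda_1-\dot\lambda_2 .
\end{gathered}\tag{12}$$
In particular, the diagonal entries are bounded in $L^1(0,T)$ uniformly in $j$.

*Step 2: $b_*>0$.* Suppose $b_*=0$. Since $S_{22}\ge0$, we have $0\le b(t)\le b(0)\exp(2t)\to0$, and so $S_{22},S_{33}\to0$ in $L^1$. The inequality $S_{ik}^2\le S_{ii}S_{kk}$ and the Cauchy–Schwarz inequality give $S_{13},S_{02}\to0$ in $L^1$. By (12), $\lambda_2\to0$ in $L^1$ and
$$|\lambda_2(T)-\lambda_2(t)|\le C(T-t)+o(1)$$
uniformly in $t$. Averaging over short intervals ending at $T$ gives $\lambda_2(T)\to0$. Passing to the limit in $v_j(T,0,x_2,0)\ge\pm x_2$ now yields $\pm x_2\le C$ for every $x_2$, which is absurd.

*Step 3: contact points.* Take admissible measures $\mu_k$ with $\mathbb E_{\mu_k}G\to p^\star$, so that $\mathbb E_{\mu_k}(q-G)\to0$. Their second moments are bounded, so a subsequence converges weakly to a probability measure $\mu$. Since $q-G$ is continuous and nonnegative, $\mu$ is supported on $\{q=G\}$. Moreover,
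$$0\le a_*x_1^2+b_*(x_2^2+x_3^2)\le(q-G)+Cr.$$
Under $\mu_k$, the first term on the right tends to zero in mean and the second is bounded in mean square. The middle expression is thus uniformly integrable.

It follows that $(x_2,x_3)$ has the prescribed covariance under $\mu$, and that the same is true of $x$ if $a_*>0$. Hence, if $a_*>0$, there are four affinely independent contact points. If $a_*=0$, there are three contact points whose $(x_2,x_3)$-projections are affinely independent.

*Step 4: contradiction.* For each of these contact points $x_0$, the vector $\xi(t)=(1,x(t;x_0))$ satisfies
$$0\le\int_0^T\xi^\top S\xi\,dt=v_j(0,x_0)-v_j(T,x(T;x_0))\le q_j(x_0)-G(x_0)\to0 .$$
If $a_*=0$, then $0\le a(t)\le a(0)\exp(20t)\to0$, so $\int_0^TS_{11}\,dt\to0$. In that case we take $\xi=(0,1,0,0)$ as a fourth vector.

In either case, we have four continuous vectors, independent of $j$, with $\int_0^T\xi^\top S\xi\,dt\to0$. They form a basis of $\mathbb R^4$ at $t=0$, hence throughout some interval $[0,t_0]$ with $t_0>0$. Since $S\succeq0$, it follows that $S\to0$ in $L^1(0,t_0)$. By (12), both $b=\frac3{10}(S_{33}-S_{22})$ and $\dot b=2b-S_{22}$ tend to zero in $L^1(0,t_0)$. Therefore $b(0)\to0$, contradicting Step 2. ∎

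## VII. Conclusion

Sharp moment-based uncertainty propagation does not require a compact state space. Polynomial auxiliary functions can fail on unbounded sets, even for the Lorenz system, but two auxiliary functions that are polynomial in $t$, $x$ and $(1+|x|^2)^{-1/2}$ restore convergence. What matters is the growth of the propagated observable relative to the known moments. Below the critical rate the bounds become sharp under the usual constraint qualification, and they do so exponentially fast for nondegenerate problems. At the critical rate, no algorithm improves the constant in our error estimate.

Our analysis is theoretical. The constants in Theorem 4 are not explicit, and we have not tested the numerical conditioning of the programs. Rates of convergence when (7) fails, and an extension to stochastic dynamics, are left open.
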